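# Sharp limits to the accuracy of graph neural networks for vibrating crystals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNN) based on interatomic distances cannot tell apart certain pairs of structures. Such pairs have probability zero in thermal data, so they do not by themselves explain why networks with scalar features are less accurate than networks with vector features. Here we prove that there is a gap on thermal data, and determine its size. For every three-dimensional crystal and every type of node features, we find how the best mean-square force error of a smooth network decreases with the number $L$ of layers, at low temperature $T$ and at a fixed, sufficiently large cutoff. For a generic target of long enough range there are three possibilities: the error is of order $1/L$, it is of order $1/L^2$, or it vanishes at finite depth. Scalar features give the $1/L$ law, whatever the width and body order, exactly when all atoms lie on parallel mirror planes. This includes the fcc, bcc, hcp, diamond and rock-salt structures. Vector features always give zero error at finite depth. The obstruction persists as long as the second derivatives of the layers are $o(T^{-1/4})$, and disappears when they are allowed to be of order $T^{-1/4}$.

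## I. Introduction

Many machine-learned interatomic potentials attach features to each atom and update them by exchanging messages within a cutoff. The features may be scalars computed from distances alone [1], scalars computed from distances and angles [2], or equivariant vectors and tensors [3–5]. Models of the last kind are usually the most accurate, and much theoretical work has tried to explain why.

Most of this work concerns *completeness*, the ability to distinguish all non-congruent structures. Pozdnyakov and Ceriotti [6] showed that distance-based networks (dGNN) are incomplete at any cutoff. For fully connected finite clouds, completeness is restored by features on pairs of atoms [7,8] or by vector features [9]. On sparse graphs, scalar features can lose the relative orientation of neighborhoods [10], and generic separation is governed by the rigidity of the graph [11]. With enough neighbors, however, the failures are exceptional. Fully connected dGNNs distinguish almost all clouds [8,12], and one local invariant layer of high order distinguishes generic clouds whose neighborhoods overlap sufficiently [13]. These results predict no gap for thermally displaced atoms.

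Ref. [6] proposed a way to reconcile theory and practice: close to a singular configuration, a dGNN should be able to resolve structures only at the expense of smoothness, and should therefore converge more slowly. This was offered as a hypothesis. It leaves open whether the relevant singularities occur in ordinary materials, how slow the convergence is, and how much smoothness must be given up.

There are precedents for the mechanism we use. Invariant descriptors lose sensitivity to some displacements at symmetric configurations [14], and symmetric inputs constrain equivariant features [15–17]. In the embedded-atom model of cubic metals, the many-body part of the dynamical matrix does not affect transverse phonons along symmetry directions (see [18] for the lattice dynamics of this model). To our knowledge, these observations have not been turned into convergence rates for deep networks on a distribution of structures.

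Here we show that for most simple materials the relevant singularity is the perfect crystal itself. We obtain matching upper and lower bounds on the force error as a function of depth, for all crystals and feature types, and we find the exact order of the loss of smoothness needed to escape them.

## II. A phonon test for geometric GNNs

A crystal $X$ is a discrete set of labeled atoms, with positions $x_i\in\mathbb R^3$, whose translational symmetries form a three-dimensional lattice $\Lambda$. Let $G$ be its space group and $\bar g$ the linear part of $g\in G$. After a displacement $u=(u_i)$, the interatomic vectors are $r_{ij}=x_j+u_j-x_i-u_i$. The list $N(i)$ contains the other atoms that are closer to $i$ than $r_c$ in $X$.

**Networks.** A *feature type* is a finite-dimensional orthogonal representation $\rho$ of $O(3)$ that contains the trivial one. A network of depth $L$ computes

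$$h_i^{l}=U_l\Big(h_i^{l-1},\{\!\{(h_j^{l-1},r_{ij})\}\!\}_{j\in N(i)}\Big),\qquad E=\sum_i h_i^L. \tag{1}$$

Here $h_i^0$ encodes the label, $h_i^L$ is a scalar, and the other features consist of any number of copies of the irreducible components of $\rho$. The $U_l$ are arbitrary $O(3)$-equivariant $C^2$ maps, symmetric in the neighbors, so the body order is unrestricted. The energy is a formal sum, but each force is a finite one. The *slope* and *curvature* of a network are the suprema of the operator norms of the first and second derivatives of its layers.

A network is *scalar* if $\rho$ is trivial. A dGNN is a scalar network with

$$U_l=\phi_l\Big(h_i,\sum_{j\in N(i)} m_l(h_i,h_j,|r_{ij}|)\Big). \tag{2}$$

In this case slope and curvature refer to $\phi_l$ and $m_l$, and $|r|$ is smoothed near $r=0$.

We keep the neighbor lists of the perfect crystal. If $r_c$ is not an interatomic distance of $X$, updating them changes a force only on an event of probability $O(e^{-c/T})$ in the ensembles below, which does not affect our lower bounds. For the same reason, a fixed network with unbounded derivatives can be cut off away from $X$.

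**Targets and errors.** A *target of range* $R$ is a sum $V=\sum_iV_i$ of site energies. Each $V_i$ is a smooth $O(3)$-invariant function, with bounded derivatives, of the vectors $r_{ij}$ with $|x_j-x_i|\le R$. We require that $G$ permute the $V_i$ and that the forces vanish at $u=0$. We write $\Phi$ for the Hessian of $V$ at $u=0$. Its action on Bloch waves, $u_{i+t}=e^{iq\cdot t}u_i$ for $t\in\Lambda$, is the dynamical matrix $D(q)$.

The displacements are $u=\sqrt T\,\xi$, where $\xi$ is a centered $\Lambda$-stationary Gaussian field with integrable spectral density $S(q)$. We assume that $S\ge s_0>0$ and that $DSD$ is bounded. This covers independently rattled atoms ($S=1$) and the harmonic Gibbs ensemble of a stable crystal ($S=D^{-1}$). Mean-square forces are proportional to $T$, so we measure the error by

$$\mathcal E_T=\frac1T\sum_{i\in\text{cell}}\mathbb E\,|\nabla_iE-\nabla_iV|^2 .$$

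For a fixed network with vanishing forces at $X$ and dynamical matrix $\tilde D$, dominated convergence gives

$$\lim_{T\to0}\mathcal E_T=\big\langle \operatorname{tr}\,(\tilde D-D)S(\tilde D-D)\big\rangle, \tag{3}$$

where $\langle\cdot\rangle$ is the average over the Brillouin zone.

We also allow the network to be chosen anew at each temperature. Such a family is *regular* if its slope is bounded and its curvature is $o(T^{-1/4})$. Its width is arbitrary. We define $e_L$ as the infimum of $\liminf_{T\to0}\mathcal E_T$ over regular families of depth $L$.

**Dark modes.** By an *operator* we mean a real linear map of finite range between fields on $X$. It is *equivariant* if it commutes with $G$. We call a Bloch wave of displacements *dark* if it is annihilated by every equivariant operator from displacements to features. The derivative of any hidden layer at $u=0$ is such an operator, so no hidden feature responds to a dark mode at first order.

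Dark modes can be found by the usual symmetry analysis of phonons [19]. A *flat* is a translate of a subtorus of the Brillouin zone.

**Lemma 1.** *The dark modes at $q$ form the sum of the isotypic components, under the little group of $q$, that do not occur among Bloch waves of features. The wavevectors with a nonzero dark mode form a finite union of flats of dimension at most two.*

We set $\kappa=1$ if there is a dark plane, $\kappa=2$ if there is a dark line but no dark plane, and $\kappa=\infty$ otherwise.

**Lemma 2.** *(a) For scalar features, $\kappa=1$ if and only if every atom lies on one of a family of parallel mirror planes of $X$. If $n$ is their normal, all waves with $q\perp n$ and $u_j\parallel n$ are dark. (b) For scalars and pseudoscalars, $\kappa\neq1$, and $\kappa=2$ on the cubic Bravais lattices. (c) If $\rho$ contains vectors, $\kappa=\infty$.*

Both lemmas are proved in Appendix A. Condition (a) holds for fcc, bcc, rock salt and cubic perovskite (with $(100)$ planes), for diamond and zincblende (with $(110)$ planes), and for hcp (with basal planes).

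## III. A lower bound

A single layer sees the geometry directly, and so can couple dark modes over a short distance. Let $\mathcal D_0$ be the finite-dimensional space of dynamical matrices of $\Lambda$-periodic force constants with range less than $2r_c$. When only dGNNs are considered, replace $2r_c$ by $r_c$. Let $\Pi(q)$ be the orthogonal projector on the dark modes. For finite $\kappa$, we call a target *hard* if there is a dark flat $Y$ of dimension $3-\kappa$ with

$$\delta^2=\min_{D_0\in\mathcal D_0}\big\langle\|\Pi(D-D_0)\Pi\|^2\big\rangle_Y>0, \tag{4}$$

where the norm is the Frobenius norm.

**Theorem 1.** *Let $\kappa\in\{1,2\}$, let the cutoff be arbitrary, and let $V$ be hard. There is $c>0$ such that every network of depth $L$, slope at most $K$ and curvature at most $M$, where $M\ge1$, satisfies*

$$\sqrt{\mathcal E_T}\ \ge\ c\,L^{-\kappa/2}-C\,M^2\sqrt T. \tag{5}$$

*The constant $C$ depends on $L$ and $K$, but not on $M$, $T$ or the width. In particular, $e_L\ge c^2L^{-\kappa}$.*

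A quadratic expansion of the network would not prove this, because its Hessian may vary widely over the thermal amplitude. We show instead that nonlinearities can be added but cannot be composed.

*Proof.* A *block* $\beta$ is one evaluation of a layer at one atom. For a dGNN, it is one evaluation of $m_l$, as a function of $(h_i,h_j,r_{ij})$, or of $\phi_l$. Let $f_\beta$ be its function, $w_\beta(u)$ its input, and $A_\beta$ the derivative of $w_\beta$ at $u=0$. Let $\lambda_\beta$ be the derivative of $E$ with respect to the output of $\beta$ at $u=0$, and set

$$\varphi_\beta(w)=\lambda_\beta\cdot\big[f_\beta(w_\beta(0)+w)-f_\beta'(w_\beta(0))\,w\big].$$

Below, $|u|$ is the largest displacement among the finitely many atoms that influence the force on $i$.

By the chain rule, $\nabla_iE$ is a sum, over paths of blocks, of products of Jacobians. The number of paths does not depend on the width. Each Jacobian is bounded and differs from its value at $u=0$ by $O(M|u|)$. Expand the products in these differences. Terms with two or more differences are $O(M^2|u|^2)$. In a term with one difference, replace $w_\beta(u)$ by $w_\beta(0)+A_\beta u$. This changes the argument by $O(M|u|^2)$ and the Jacobian by $O(M^2|u|^2)$. Collecting terms,

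$$\nabla_iE(u)=\nabla_iE(0)+\sum_\beta\big(A_\beta^\top\nabla\varphi_\beta(A_\beta u)\big)_i+O(M^2|u|^2). \tag{6}$$

Next we project on linear functions of $u$, as is done when fitting effective harmonic force constants [20]. Let $\Gamma_\beta=\mathbb E\,\nabla^2\varphi_\beta(A_\beta u)$. Gaussian integration by parts shows that $\nabla\varphi_\beta(A_\beta u)-\Gamma_\beta A_\beta u$ is orthogonal to every $u_j$. The explicit terms of (6) therefore project onto $(\tilde\Phi u)_i$, where

$$\tilde\Phi=\sum_\beta A_\beta^\top\Gamma_\beta A_\beta. \tag{7}$$

This operator is $\Lambda$-periodic and has range at most $2Lr_c$. Let $\tilde D$ be its dynamical matrix. Since $\nabla_iV=(\Phi u)_i+O(|u|^2)$ and $S\ge s_0$,

$$\sqrt{\mathcal E_T}\ge\big(s_0\langle\|\tilde D-D\|^2\rangle\big)^{1/2}-CM^2\sqrt T. \tag{8}$$

The input of a block consists of features and interatomic vectors. For a dGNN, the summed messages count as features. If $u$ is dark, the feature part of $A_\beta u$ vanishes. Thus $A_\beta u=A^0_\beta u$, where $A_\beta^0$ retains only the variations of the interatomic vectors. These involve one neighborhood, or one bond for a dGNN. The dynamical matrix $D_0$ of $\sum_\beta A_\beta^{0\top}\Gamma_\beta A^0_\beta$ therefore belongs to $\mathcal D_0$, and

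$$\Pi\tilde D\Pi=\Pi D_0\Pi. \tag{9}$$

It follows that $\langle\|\tilde D-D\|^2\rangle_Y\ge\delta^2$.

Finally, choose a basis of $\Lambda$ in which $Y$ is obtained by fixing $\kappa$ coordinates of $q$. The matrix $\tilde D-D$ is a trigonometric polynomial of degree $N=O(L)$ in each coordinate. Applying Cauchy–Schwarz to the sum over these $\kappa$ frequencies gives the Nikol'skii-type inequality

$$\langle\|\tilde D-D\|^2\rangle_Y\le(2N+1)^\kappa\langle\|\tilde D-D\|^2\rangle .$$

Together with (8), this proves (5). ∎

Hard targets exist for every cutoff. To see this, let $\mathcal Z$ be the algebra of real finite combinations of lattice translations that are invariant under the point group and under $t\mapsto-t$. Its elements act on all fields and commute with all periodic operators. We identify them with trigonometric polynomials in $q$. Fix a finite generating set $\Lambda_1$ of $\Lambda$ with the same invariance, and put

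$$y_0(q)=\sum_{t\in\Lambda_1}(1-\cos q\cdot t).$$

An element of $\mathcal Z$ that vanishes at $q=0$ annihilates every field that is an affine function of $x_i$.

Since $\mathcal Z$ separates the finite symmetry orbits of wavevectors, some $z\in\mathcal Z$ is nonconstant on $Y$. The site energies $\frac12|(y_0z^k(x+u))_i|^2$, cut off at large values, define targets with $D=y_0^2z^{2k}\,\mathbb 1$. The functions $y_0^2z^{2k}\Pi$ are linearly independent on $Y$, so one of these targets is hard. Consequently, for all large $R$, the targets of range $R$ that are not hard form a proper linear subspace.

## IV. Beyond scalar and smooth GNNs

Dark modes are the only obstruction, and the exponents of Theorem 1 are exact.

**Theorem 2.** *There is $r_0$, depending only on $X$ and $\rho$, such that the following holds for $r_c\ge r_0$ and every target of any range $R$.*

*(a) If $\kappa\in\{1,2\}$, then $e_L=O(L^{-\kappa})$. Hence $e_L=\Theta(L^{-\kappa})$ for hard targets.*

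*(b) If $\kappa=\infty$, then $e_L=0$ for $L\ge C(1+R)$, where $C$ depends only on $X$ and $\rho$.*

*These bounds are attained by networks that do not depend on $T$. On the bcc lattice, dGNNs attain the rate $1/L$ as soon as the cutoff includes three shells.*

The proof, in Appendix B, multiplies $D(q)$ by a polynomial filter that vanishes on the dark set and is close to one at distances much larger than $1/L$ from it. The filtered matrix can then be passed through the hidden features. On the fcc and bcc lattices all three regimes occur:

| Node features | Dark set | Optimal error $e_L$ |
|---|---|---|
| scalars | planes | $\Theta(1/L)$ for hard targets |
| scalars and pseudoscalars | lines | $\Theta(1/L^2)$ for hard targets |
| scalars and vectors | empty | $0$ for $L\ge C(1+R)$ |

The other way around Theorem 1 is to keep scalar features and give up smoothness. The curvature at which (5) stops being informative is exactly the one that is needed.

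**Theorem 3.** *There is $r_0$, depending only on $X$, such that for $r_c\ge r_0$ every target admits a depth $L_0$ with the following property. For each $\eta>0$ there is a family of scalar networks with depth $L_0$, bounded width, bounded slope and curvature $O(T^{-1/4})$, for which $\limsup_{T\to0}\mathcal E_T\le\eta$.*

The construction, in Appendix C, transmits a vector through its scalar products with a frame, a familiar device [9,21]. No frame is singled out at a symmetric site, so we build one from the thermal noise. This frame has size $\sqrt T$, and inverting it costs a factor $T^{-1/2}$. The factor can be shared between the layer that encodes the vector and the layer that decodes it, which explains the exponent $1/4$.

## V. Significance for chemical ML

For the crystals of Lemma 2(a), the obstruction has a simple form in real space. Let $t$ be the shortest lattice vector along the unit normal $n$. The Fourier coefficients of the $n$-polarized part of $D(q)$ on the plane $q\perp n$ are the row sums

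$$\Sigma_{ij}=\sum_{m\in\mathbb Z}n\cdot\Phi_{i,\,j+mt}\,n. \tag{10}$$

Up to sign, $\Sigma_{ij}$ is the force along $n$ on atom $i$, per unit displacement, when the row of atoms through $j$ slides along itself.

The Hessian of a fixed network is given by (7) with $\Gamma_\beta=\nabla^2\varphi_\beta(0)$, so it obeys (9). Therefore *every twice differentiable scalar network has $\Sigma_{ij}=0$ for all rows at distance at least $2r_c$ from atom $i$, whatever its depth.* For a dGNN the distance is $r_c$. Message passing does not extend the range of these interactions. A target with one nonzero row sum beyond this distance is hard, which can be checked from its force constants without any training.

Consider Stillinger–Weber silicon [22], and a dGNN that uses the same four neighbors as the potential. In units of a quarter of the cubic lattice constant, take three neighbors of the origin, $i=(1,1,1)$, $j=(1,-1,-1)$ and $j'=(-1,1,-1)$, and let $n=(1,-1,0)/\sqrt2$. Atoms $j$ and $j'$ lie in one row. Its distance from $i$ is $\sqrt6$, which exceeds the bond length $\sqrt3$. They are the only atoms of this row coupled to $i$, through angular terms proportional to $(\cos\theta+\frac13)^2$. For each of the two angles, the derivatives of $\cos\theta$ along $n$ at the two end atoms have product $2/27$. Thus $\Sigma_{ij}\ne0$, and Theorem 1 applies to this standard three-body potential.

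For dGNNs there are also constraints that survive at every cutoff, like the degeneracies of Ref. [6]. Write the bcc lattice as the integer triples whose entries have equal parity. All its atoms have the same features and the same weights $\lambda_\beta$. For a fixed dGNN, the matrix $D_0$ in (9) is therefore that of a pair potential, with force constants $a(|t|)\,tt^\top+b(|t|)\mathbb 1$ for $t\neq0$. Take $n=(1,1,0)/\sqrt2$ and the two rows

$$(m,m,3)\qquad\text{and}\qquad(m+2,m-2,1),\qquad m\text{ odd}.$$

Corresponding vectors have the same length and the same component along $n$. Every dGNN thus gives these rows equal sums.

Now take a three-body term that equals $(|r_{ij}|-\sqrt3)(|r_{ik}|-\sqrt{12})$ near antiparallel bonds of these two lengths, and vanishes away from them. It couples atoms only along $\langle111\rangle$ directions. It contributes to the first row, equally at $m=\pm3$, and not to the second. Add any nonzero multiple of it to a pair potential. Only $O(1+Lr_c)$ atoms of the two rows are within range of the network or the target, so (3) and Cauchy–Schwarz give

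$$\lim_{T\to0}\mathcal E_T\ge\frac{c}{1+Lr_c}$$

for every fixed dGNN, with $c>0$ independent of depth, width and cutoff. A single short-ranged angular potential is therefore out of reach of all of them.

## VI. Conclusions

The limitations of scalar message passing are not confined to specially constructed pairs of structures. They appear on typical low-temperature configurations of the most common crystals, and they affect networks of every body order. A little-group calculation determines the optimal dependence of the error on depth. The trade-off between accuracy and smoothness proposed in Ref. [6] has a sharp threshold, at curvature of order $T^{-1/4}$.

Our results concern approximation error in Gaussian ensembles, with $T\to0$ taken before $L\to\infty$. They do not address training, and we have not estimated the constants for real materials. Networks that keep hidden features on edges are outside the class (1). Except on the bcc lattice, the constructions use general many-body layers, and we do not know whether dGNNs also have their threshold at $T^{-1/4}$.

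## Appendix A: Structure of the dark set

**Proof of Lemma 1.** We allow complex $q$, which will be needed below. Let $\mathcal V_q$ and $\mathcal P_q$ be the spaces of Bloch waves of displacements and of $\rho$-valued features. The little group $G_q$ consists of the $g$ with $\bar gq\equiv q$ modulo the reciprocal lattice. Its finite-index subgroup $\Lambda$ acts on both spaces by scalars, so both representations are completely reducible.

An equivariant operator induces a $G_q$-map $\mathcal V_q\to\mathcal P_q$. Conversely, given such a map, polynomial interpolation yields a complex periodic operator that induces it at $q$ and vanishes at the other points of the orbit of $q$. Its average over $G/\Lambda$ induces a nonzero multiple of the given map, and has equivariant real and imaginary parts. The dark modes are thus the common kernel of all $G_q$-maps $\mathcal V_q\to\mathcal P_q$. This is the first claim.

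Let $q$ be dark and let $H$ be the group of linear parts of $G_q$. Then $H$ is nontrivial, because $\mathcal P_q\neq0$. If $k\in\mathbb C^3$ is fixed by $H$, multiplication by $e^{ik\cdot x_j}$ maps $\mathcal V_q$ to $\mathcal V_{q+k}$ and $\mathcal P_q$ to $\mathcal P_{q+k}$. It changes both actions of $G_q$ by the same character. A component missing from the features remains missing, so $q+k$ is dark.

Since $H$ fixes $\operatorname{Im}q$, the real flat $\operatorname{Re}q+(\mathbb R^3)^H$ is dark. It has dimension at most two. It is a connected component of the fixed set of $H$ in the Brillouin zone, and there are finitely many such components. ∎

**Proof of Lemma 2.** (a) Let $g_i$ be the reflection in the mirror plane through atom $i$. Since $g_ig_j$ is a lattice translation along $n$, the reflection $g_i$ moves every atom $j$ by such a translation. A wave with $q\perp n$ and $u_j\parallel n$ therefore satisfies $g_iu=-u$. For an equivariant operator $A$ with scalar values, this gives $(Au)_i=(Ag_iu)_i=-(Au)_i$. So $u$ is dark.

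Conversely, a dark plane comes from a dark $q$ for which $H$ is generated by one reflection $\bar g$. As $g^2\in\Lambda$, the irreducible components are labeled by two possible eigenvalues $\pm\mu$ of $g$. If $g$ exchanged two $\Lambda$-orbits of atoms, both eigenvalues would occur in $\mathcal P_q$, and $q$ would not be dark. Hence each atom is fixed by an element of $g\Lambda$. That element is a reflection in a plane through the atom, with linear part $\bar g$.

(b) On pseudoscalars the eigenvalues of $g$ are opposite to those on scalars, so both occur and there is no dark plane. On a cubic Bravais lattice, take $q$ along a fourfold axis through an atom. The rotation acts trivially on $\mathcal P_q$ and fixes no transverse wave. Transverse waves are therefore dark.

(c) The identity is an equivariant operator from displacements to vector features. ∎

We also need a converse to the obstruction. Let $I\subset\mathcal Z$ consist of the elements that, acting on displacements, factor as $BA$. Here $A$ is an equivariant operator into some number of copies of the features, and $B$ is an equivariant operator back. Concatenating features shows that $I$ is an ideal.

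**Lemma 3.** *If $y\in\mathcal Z$ vanishes at all complex dark wavevectors, then $y^k\in I$ for some $k\ge1$.*

*Proof.* Finitely supported displacements form a finitely generated module over the Noetherian ring $\mathbb R[\Lambda]$. Let $\mathcal N$ be the sum of the images of finitely supported features under all equivariant operators. Finitely many operators suffice, so $\mathcal N$ is the image of a single equivariant $B$ defined on several copies of the features.

If the matrix $B(q)$ is not surjective, there is a nonzero Bloch wave $u$ of wavevector $-q$ with $B^\top u=0$. It pairs to zero with $\mathcal N$. For every equivariant $A$, the image of $A^\top$ lies in $\mathcal N$, so $Au=0$. Thus $u$ is dark, and $y(q)=y(-q)=0$.

By the Nullstellensatz [23], a Laurent polynomial that vanishes at all complex points where a Laurent polynomial matrix is not surjective has a power that annihilates the cokernel. So some $y^k$ maps all finitely supported displacements into $\mathcal N$. For one atom in each $G$-orbit, choose a linear map $A$ on the displacements of that atom with $BA=y^k$. Average it over the stabilizer of the atom and extend it by $G$. This gives the factorization. ∎

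## Appendix B: Networks that attain the bounds

**Local operations.** For large $r_c$, every neighborhood of $X$ spans $\mathbb R^3$, and every isometry between two neighborhoods that preserves centers and labels belongs to $G$. Indeed, for each of the finitely many pairs of centers in a unit cell, these isometries form a finite set that decreases with $r_c$, and the intersection of these sets lies in $G$. We assume that $r_c$ is this large.

**Lemma 4.** *For each atom $i$, let $f_i$ be a smooth feature-valued function of features $h_j$ and vectors $d_j$ indexed by the atoms of its neighborhood. Suppose that the family $(f_i)$ is covariant under $G$. Then there is a layer which, when the nearby displacements and features are below a fixed threshold, outputs*

$$\rho(Q_i)\,f_i\big((\rho(Q_i)^{-1}h_j)_j,\ (d_j)_j\big),\qquad d_j=Q_i^{-1}r_{ij}-(x_j-x_i).$$

*Here $Q_i$ is the orthogonal polar factor of $\sum_jr_{ij}(x_j-x_i)^\top$, that is, the Eckart frame [24]. The slope and curvature of this output are at most a constant times the $C^1$ and $C^2$ norms of the $f_i$ on a fixed bounded set.*

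*Proof.* We carry the chemical labels in separate channels. The ordered neighborhoods of $X$ form finitely many compact $O(3)$-orbits, around which we choose disjoint invariant open sets. For an input in one of these sets, match it with an ordered neighborhood of $X$ and apply the formula. Two matchings differ by an element of $G$, so by covariance they give the same output. The result is smooth, equivariant and symmetric in the neighbors. Multiply it by a fixed invariant cutoff function of the geometry and the features. ∎

To first order, $d_j$ differs from $u_j$ by an infinitesimal rigid motion. A layer can therefore compute $Au+O(|u|^2)$ for any equivariant $A$ of range less than $r_c$ that annihilates affine fields. It can apply any equivariant operator of such range to small features, with error $O(|u||h|)$, and without error if the features are scalars. It can also evaluate any target of such range.

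**Realizable force constants.** By Noether's theorem [23], the invariants of a finite group acting on a finitely generated commutative real algebra form a finitely generated algebra, over which the original algebra is a finitely generated module. So $\mathcal Z$ has finitely many generators $\theta=(\theta_1,\theta_2,\dots)$. Moreover, there is a finite set $\Lambda_2\subset\Lambda$, containing $0$, such that each translation $\tau_s$ can be written as

$$\tau_s=\sum_{t\in\Lambda_2}c_{s,t}(\theta)\,\tau_t,\qquad \deg c_{s,t}=O(1+|s|). \tag{B1}$$

The degree bound follows by multiplying repeatedly by the translations in $\Lambda_1$, each of which raises the degree by a bounded amount.

Averaging over $G/\Lambda$ and over transposition is $\mathcal Z$-linear. By (B1), there are thus finitely many symmetric equivariant operators $\Psi_p$ such that the Hessian of any target of range $R$ is

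$$\Phi=\sum_pc_p(\theta)\Psi_p,\qquad\deg c_p=O(1+R). \tag{B2}$$

Let $I_0\subset\mathcal Z$ be the ideal of elements vanishing at $q=0$, and let $z_1,z_2,\dots$ be finitely many generators of the product ideal $J=I\,I_0$. Each factors as $z_a=B_aA_a$, where $A_a$ annihilates affine fields. Choose $r_0$ larger than the ranges of all $\theta$, $A_a$ and $B_a^\top\Psi_pB_b$. Then every operator

$$\sum_{a,b,p}c_{abp}(\theta)\,z_az_b\Psi_p,\qquad\deg c_{abp}\le N, \tag{B3}$$

is the Hessian of a smooth network with $N+2$ layers and vanishing forces at $X$. The first layer computes the $A_au$. The next $N$ layers apply all monomials in $\theta$. The last layer outputs

$$\tfrac12\sum_{a,b,p}(A_au)_i\cdot\big(B_a^\top\Psi_pB_b\,c_{abp}(\theta)A_bu\big)_i+O(|u|^3).$$

**Proof of Theorem 2(a).** Let $H$ run over the groups of linear parts of the little groups of complex dark wavevectors, and put

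$$y_H(q)=\sum_{\bar g\in H}\sum_{t\in\Lambda_1}\big(1-\cos q\cdot(\bar gt-t)\big).$$

The real zero set of $y_H$ is the fixed set of $H$, which has codimension at least $\kappa$ by the proof of Lemma 1. The function $y_H$ is bounded below by a constant times the squared distance from this set. The same statements hold for $y_0$ and the point $q=0$.

Denote the family consisting of $y_0$ and the $y_H$ by $(y_\nu)$. The point group permutes it, so its symmetric polynomials lie in $\mathcal Z$. The product of the $y_H$ vanishes at all complex dark wavevectors. By Lemma 3, $(\prod_\nu y_\nu)^k\in J$ for some $k$.

Let $y_*$ bound all the $y_\nu$ for real $q$, and define the Fejér polynomial $F_N$ by

$$F_N(y_*\sin^2\alpha)=\left(\frac{\sin N\alpha}{N\sin\alpha}\right)^2 .$$

It has degree $N-1$ and $F_N(0)=1$. On $[0,y_*]$ it satisfies $0\le F_N(y)\le\min\{1,y_*/(N^2y)\}$. The filter

$$\chi_N=\prod_\nu\big(1-F_N(y_\nu)\big)^k$$

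equals $(\prod_\nu y_\nu)^k$ times a symmetric polynomial of degree $O(N)$ in the $y_\nu$. The latter is a polynomial of degree $O(N)$ in $\theta$. So $\chi_N^2\Phi$ has the form (B3) and is realized with $O(N)$ layers. By (3), and because $0\le1-\chi_N^2\le2k\sum_\nu F_N(y_\nu)$, the limiting error is

$$\big\langle(1-\chi_N^2)^2\operatorname{tr}DSD\big\rangle\le C\sum_\nu\big\langle\min\{1,(N\operatorname{dist}_\nu)^{-4}\}\big\rangle=O(N^{-\kappa}).$$

Here $\operatorname{dist}_\nu$ is the distance from the zero set of $y_\nu$, whose codimension lies between $\kappa$ and $3$. ∎

**Proof of Theorem 2(b).** No group $H$ as above now fixes a nonzero vector, so there are finitely many complex dark wavevectors. The elements of $\mathcal Z$ vanishing on them form a finitely generated ideal of finite codimension. By Lemma 3, $I$ contains a power of this ideal. In a finitely generated algebra, products of ideals of finite codimension have finite codimension. Hence $J^2$ has a finite-dimensional complement $\mathcal C$ in $\mathcal Z$, and we may take $1\in\mathcal C$.

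Write each product of a generator $\theta_s$ and a basis element of $\mathcal C$ as an element of $\mathcal C$ plus a fixed combination of the $z_az_b$. By induction, a polynomial of degree $N$ in $\theta$ is an element of $\mathcal C$ plus $\sum c_{ab}(\theta)z_az_b$, with $\deg c_{ab}\le N+O(1)$. Applying this to (B2) gives

$$\Phi=\Phi_0+\Phi_1. \tag{B4}$$

Here $\Phi_1$ has the form (B3) with $N=O(1+R)$, and $\Phi_0$ lies in the fixed finite-dimensional space $\sum_p\mathcal C\Psi_p$.

The network realizing $\Phi_1$ is itself a target, so $\Phi_0$ is the Hessian of a target. The target Hessians in $\sum_p\mathcal C\Psi_p$ are spanned by those of finitely many targets. Enlarge $r_0$ beyond their ranges. The last layer can then add a site energy with Hessian $\Phi_0$, and the limit (3) is zero. ∎

**Distance networks on the bcc lattice.** In the coordinates of Section V, the sums over the first three shells are

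$$\theta_1=8\prod_a\cos q_a,\qquad\theta_2=2\sum_a\cos2q_a,\qquad\theta_3=4\sum_{a<b}\cos2q_a\cos2q_b .$$

The algebra $\mathcal Z$ consists of the symmetric polynomials in the $\cos q_a$ whose monomials have three exponents of equal parity, so it is generated by these sums. A dGNN layer applies each $\theta_s$ using a radial filter that is constant near shell $s$. It can also sum $\frac12(|r_{ij}|^2-|x_j-x_i|^2)$ over each shell. The linearization $A$ of these three features has rows $-i\nabla\theta_s$, and direct differentiation gives

$$(\det A)^2\ \propto\ \prod_a\sin^2q_a\prod_{a<b}\sin^2(q_a+q_b)\sin^2(q_a-q_b).$$

The operator $B=(\det A)^2A^{-1}$ has finite range and is equivariant. Take the nine factors above as the $y_\nu$, with $k=1$. Then $\chi_N=c_NBA$ with $c_N\in\mathcal Z$, and $\chi_N^2\Phi=A^\top(c_N^2B^\top\Phi B)A$. The entries of the middle matrix are equivariant operators on scalar fields, hence elements of $\mathcal Z$, and have degree $O(N)$ in $\theta$. A dGNN with $O(N)$ layers realizes this Hessian, and the estimate above gives error $O(1/N)$. ∎

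## Appendix C: A scalar network at the threshold

We prove Theorem 3. Put $\epsilon=\sqrt T$. Apply the decomposition (B4) for features that include vectors, where $I=\mathcal Z$ and $J=I_0$. It gives

$$\tfrac12u\cdot\Phi u=\tfrac12u\cdot\Phi_0u+\tfrac12\sum_{i,k}\sum_{a,b}v_i^a\cdot(\Psi_{ab})_{ik}\,v_k^b,\qquad v^a=z_au, \tag{C1}$$

with equivariant operators $\Psi_{ab}$. One scalar layer supplies the first term. By Lemma 4, atom $k$ can evaluate $v_k=(v_k^b)_b$ within a layer, up to $O(|u|^2)$, by using the $d_j$ in place of the $u_j$. It remains to send $v_k$ to atom $i$ through scalar channels.

**Reading distant scalars.** Let $j$ be a lattice translate of $k$ closest to $i$. By (B1), the value at $k$ of any scalar field $s$ is $\sum_{t\in\Lambda_2}(c_t(\theta)s)_{j+t}$, for suitable polynomials $c_t$. Choose $r_0$ so that the atoms $j+t$ always lie in the neighborhood of $i$, and so that it exceeds the lengths of the vectors in $\Lambda_1$. After enough layers that apply monomials in $\theta$, the function $f_i$ of Lemma 4 can read $s_k$ for all $k$ within any prescribed distance of $i$.

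**A frame made of noise.** The first layers compute, up to $O(|u|^2)$, the scalar fields

$$s_k=\sum_{t\in\Lambda_1}t\cdot(u_{k+t}-u_k),\qquad s^\alpha=y_0^\alpha s,\quad\alpha=0,\dots,4 .$$

Let $W_k$ be the $3\times5$ matrix with columns $\sum_{t\in\Lambda_1}t\,s^\alpha_{k+t}$. Both $k$ and $i$ can compute it.

The linear part of $W_k/\epsilon$ is a nondegenerate Gaussian in $\mathbb R^{15}$. To check this, pair its columns with vectors $c_\alpha$, and set $c(y)=\sum_\alpha c_\alpha y^\alpha$. The resulting functional of $\xi$ has Fourier symbol $-(c(y_0)\cdot\nabla y_0)\nabla y_0$. On each small level surface of $y_0$ around $q=0$, the gradient is nonzero and takes all directions. So the symbol vanishes identically only if all $c_\alpha=0$. Since $S\ge s_0$, the variance is otherwise positive.

**Encoding and decoding.** Hats denote division by $\epsilon$. Let $\zeta(v)$ and $\psi(W)$ be smooth $O(3)$-invariant functions with values in $[0,1]$ and compact support, with $\psi$ supported on matrices of rank three. For each $b$, atom $k$ emits the five scalars

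$$\sigma_k^b=\epsilon^{3/2}\,\zeta(\hat v_k)\,\psi(\hat W_k)\,\hat W_k^\top\hat v_k^b .$$

These are propagated by the linear layers described above. In the last layer, atom $i$ adds to its energy

$$\tfrac12\epsilon^{3/2}\zeta(\hat v_i)\sum_{k,a,b}\psi(\hat W_k)\ \hat v_i^a\cdot(\Psi_{ab})_{ik}\,(\hat W_k\hat W_k^\top)^{-1}\hat W_k\,\omega(\hat\sigma_k^b), \tag{C2}$$

where $\omega$ is smooth, compactly supported and equal to the identity near zero. To meet the covariance requirement of Lemma 4, we average this function over the stabilizer of $i$ and transport it by $G$. Its value on the actual inputs is unchanged, because (C2) is covariant and every transformed reading formula is still exact.

Both nonlinear functions are $\epsilon^{3/2}$ times a fixed function of their inputs divided by $\epsilon$, and that function is bounded together with its derivatives. The network thus has bounded slope and curvature $O(\epsilon^{-1/2})=O(T^{-1/4})$. Its depth and width do not depend on $T$, $\zeta$ or $\psi$.

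**The error.** We have $\hat\sigma=O(\epsilon^{1/2})$ uniformly, so $\omega$ acts as the identity for small $T$. Expression (C2) then equals

$$\tfrac12\epsilon^2\sum_{k,a,b}\zeta(\hat v_i)\zeta(\hat v_k)\psi(\hat W_k)^2\ \hat v_i^a\cdot(\Psi_{ab})_{ik}\hat v_k^b .$$

As functions of $\xi$, the quantities $\hat v$ and $\hat W$ converge with their gradients to their linear parts. While the nearby displacements are below a fixed threshold, the forces divided by $\epsilon$ are $O(1+|\xi|)$. The complementary event has probability $O(e^{-c/T})$, and on it they are $O(1/\epsilon)$. Dominated convergence and (C1) give

$$\lim_{T\to0}\mathcal E_T=\sum_{j\in\text{cell}}\mathbb E\Big|\nabla_{\xi_j}\sum_{i,k}\big(1-\zeta(\hat v_i)\zeta(\hat v_k)\psi(\hat W_k)^2\big)P_{ik}(\xi)\Big|^2. \tag{C3}$$

Here $\hat v$ and $\hat W$ are linear in $\xi$, the $P_{ik}$ are the quadratic forms in (C1), and only finitely many terms contribute.

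For small $\gamma>0$, take $\zeta=1$ on the ball of radius $1/\gamma$, with gradient $O(\gamma)$. Take $\psi=1$ where $\|W\|\le1/\gamma$ and the smallest singular value of $W$ is at least $2\gamma$. We can arrange that $\nabla\psi$ is $O(1/\gamma)$ where this singular value is below $2\gamma$, and $O(\gamma)$ elsewhere.

If the smallest singular value is below $2\gamma$, one row of $W$ lies within $O(\gamma)$ of the span of the other two, which has codimension at least three in $\mathbb R^5$. For a nondegenerate Gaussian this has probability $O(\gamma^3)$. Hence $\mathbb E|\nabla\psi|^{5/2}=O(\gamma^{1/2})$.

By Hölder's inequality, the terms of (C3) in which a cutoff is differentiated tend to zero with $\gamma$. The remaining terms tend to zero by dominated convergence. For small enough $\gamma$, the limit (C3) is below $\eta$. ∎
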